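\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Probability}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Z}{\mathbb Z_2}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Large Toeplitz and Hankel Matrices Filled with Random Signs
Are Nonsingular with a Probability Close to 1}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an $n\times n$ Toeplitz or Hankel matrix defined by $2n-1$
independent unbiased signs is singular with a probability at most
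$C\exp(-\gamma\sqrt{\log n})$, for absolute positive constants $C$ and $\gamma$.
The same bound holds for any independent integer entries that are
odd with probability $1/2$, and it survives the addition of a common complex
constant to all entries. The customary estimate for such matrices
needs a sampling set of more than $n$ elements, and we know of no earlier bound
that tends to 0 for a fixed finite set.
As an application, adding a random Toeplitz matrix of zeros and ones to any
integer Toeplitz matrix is likely to rid block Gaussian elimination of
singular pivot blocks, provided that the blocks are large enough.
The proof shows that every third 2-adic digit of a small Schur complement, up to
a depth of order $\sqrt{\log n}$, is almost unbiased in suitable directions.
Our results concern exact nonsingularity and do not bound
condition numbers.
\end{abstract}

\section{Introduction}\label{sintro}

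\subsection{Overview}

Pan, Qian and Yan \cite{PQY} study random circulant and Toeplitz matrices as
inexpensive substitutes for Gaussian multipliers in Gaussian elimination with no
pivoting and in low-rank approximation with no oversampling. Both applications
involve {\em square} blocks, and so the first question about such a
multiplier is whether its own square leading blocks are nonsingular.
If the entries are sampled uniformly from a finite set $\Delta$, then
\cite[Corollary B.1]{PQY} bounds the probability that an $n\times n$ Toeplitz
matrix is singular by $n/|\Delta|$. This says nothing about a fixed set
$\Delta$, and in particular about the cheapest choices, $\{-1,1\}$ and $\{0,1\}$.

For a matrix with $n^2$ independent random bits the probability of singularity tends to
0, by a theorem of Koml\'os \cite{K67}. We prove the counterpart of that
theorem for Toeplitz and Hankel matrices.

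\begin{theorem}\label{thmain}
There are absolute constants $C,\gamma>0$ with the following property.
Let $t_0,\dots,t_{2n-2}$ be independent integer-valued random variables,
each of them odd with probability $1/2$, and let $\kappa\in\mathbb C$. Then
$$\Prob\{\det(\kappa+t_{i+j})_{i,j=0}^{n-1}=0\}\le
\epsilon(n):=C\exp(-\gamma\sqrt{\log n}).$$
The same bound holds for the Toeplitz matrix $(\kappa+t_{n-1+i-j})_{i,j=0}^{n-1}$.
\end{theorem}

The two matrices differ by the order of their columns, and so we only treat the
first one. The variables $t_k$ need not be bounded or identically distributed.
After scaling, the theorem covers uniform sampling from any two-element set,
e.g., from $\{-1,1\}$ for $\kappa=-1/2$, and from any arithmetic progression
with an even number of distinct terms.

\subsection{Circulant multipliers and block Gaussian elimination}

\begin{corollary}\label{coappl}
(i) Fill the first column of an $n\times n$ circulant matrix with independent
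unbiased signs. If $2k-1\le n$, then its $k\times k$ leading block is
singular with a probability at most $\epsilon(k)$.

(ii) Let $A$ be any $n\times n$ integer Toeplitz matrix and let $E$ be the Toeplitz
matrix defined by $2n-1$ independent unbiased bits. Apply block Gaussian
elimination to $A+E$, with no pivoting and with prescribed pivot blocks of sizes
at least $k$. Then it meets a singular pivot block with a probability at most
$(n/k)\epsilon(k)$. This tends to 0 as $n\to\infty$ if
$k\ge n\exp(-\frac{\gamma}{2}\sqrt{\log n})$.
\end{corollary}
\begin{proof}
The block in part (i) is a Toeplitz matrix with $2k-1$ independent entries.
In part (ii) the pivot blocks are nonsingular if the corresponding leading blocks of
$A+E$ are (cf.\ \cite[Section 3]{PQY}). There are at most $n/k$ of them,
and Theorem \ref{thmain} applies to each.
\end{proof}

Some lower bound on the block size is necessary. For example, a $2\times2$ Toeplitz
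matrix of random signs is singular with probability $1/2$.

\subsection{Outline of the proof}

The usual proofs for unstructured matrices expose one row at a time. In a Hankel matrix
a new row brings only a single new random entry, and this yields the bound $1/2$.
We work over the 2-adic integers instead.

Modulo 2, the entries of a singular Hankel matrix are, apart from a short tail,
the coefficients of a fraction $P/Q$. We fix $Q$ and let $P$ vary. A typical
polynomial $Q$ has many irreducible factors $Q_u$ of small degrees, and the
numerators $P_u$ of the corresponding partial fractions are independent.
We eliminate the roots of these factors one at a time and arrive at a small
Hankel matrix, whose entries are 2-adic power series in the reciprocals of the
numerators $P_u$. The coefficients of these series come from the carries
produced when the partial fractions are added over the integers.

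The central estimate states that a term involving the reciprocals of $2h-1$
different numerators is divisible by $2^{3h-1}$. Modulo $2^{3h}$ we describe these terms
by a recurrence and prove that their sum is a nondegenerate form. Repeated
differencing removes all the other terms and shows that the digit in position
$3h-1$ is almost unbiased. A singular matrix must pass a test at almost every such
position, and this is unlikely.

\subsection{Related works}

Koml\'os's theorem was sharpened to the optimal exponential rate in \cite{T20}
and extended to symmetric matrices in \cite{CTV06}. Singularity of circulant sign
matrices is treated in \cite{M09} by means of their explicit eigenvalues, which
Toeplitz matrices lack. On the conditioning of Gaussian Toeplitz matrices see
\cite{PQ12}, and on random banded Toeplitz matrices see \cite{M26}.
The bound $n/|\Delta|$ of \cite{PQY}, used again in \cite[Theorem 2.1]{PZ},
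comes from the lemma of DeMillo, Lipton, Schwartz and Zippel.

The closest results known to us concern finite fields. A uniformly random Hankel
matrix over a field of $q$ elements is singular with probability exactly $1/q$
\cite{D60}, \cite{KL96}, \cite{GGR11}. This gives the bound $1/2$ for $\Delta=\{0,1\}$.
Our Lemma \ref{lemod2} is the classical link to coprime pairs of polynomials that
underlies these counts. Reduction modulo prime powers is a known route to
nonsingularity for matrices with independent entries (see \cite{W19}).
The elimination steps of Section \ref{selim} are versions of the standard steps for
Hankel and Loewner matrices \cite{HR84}, \cite{AA86}.
The differencing inequality of Lemma \ref{lecs} is that of \cite{BNS92} and \cite{G01},
and Appendix \ref{sgood} uses Brun's pure sieve.

\subsection{Organization of the paper}

Section \ref{sdef} collects definitions and standard facts.
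Section \ref{selim} describes the elimination steps.
In Section \ref{sred} we remove the constant $\kappa$ and fix the denominator $Q$.
Section \ref{sexp} contains the deterministic 2-adic estimates, and Section \ref{sbias}
the bound on the bias of the digits. In Section \ref{sproof} we complete the proof
of Theorem \ref{thmain}, and in Section \ref{sconcl} we state what remains open.
The Appendix proves two properties of random polynomials over $\F$.

\section{Some definitions}\label{sdef}

$\F$ is the field of two elements, $\Z$ is the ring of 2-adic integers, and a bar denotes
reduction modulo 2. $F_k$ is the coefficient of $x^k$ in a polynomial $F$.
$\E$ denotes the average. For formal Laurent series in $1/z$, the symbol $O(z^k)$
stands for a series with no powers above $z^k$.

If $f$ is the sum of a polynomial and $\sum_{k\ge0}a_kz^{-k-1}$, then we write
$H_n(f)=H_n(a)=(a_{i+j})_{i,j=0}^{n-1}$ and define a linear functional by $\ell_a(x^k)=a_k$.
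For a polynomial $q$, the coefficient of $z^{-i-1}$ in $qf$ is $\ell_a(qx^i)$. Hence $H_n(f)$ is
singular if and only if
\begin{equation}\label{eqpade}
qf-p=O(z^{-n-1})\quad\text{for some polynomials $p$ and $q\ne0$, $\deg q<n$.}
\end{equation}
By Kronecker's theorem, for a monic polynomial $Q$ of degree $m$ the matrix $H_m(P/Q)$ is
nonsingular if and only if $\gcd(P,Q)=1$ (see, e.g., \cite{HR84}).

For a nonzero $F\in\F[x]$, let $\LL(F)$ be the space of the sequences $e$ over $\F$ that satisfy
$\sum_jF_je_{k+j}=0$ for all $k$. Their length is defined by context and is at least
$\deg F$. They are the coefficient sequences of the fractions $P/F$ with $\deg P<\deg F$,
and $\LL(FG)=\LL(F)\oplus\LL(G)$ for coprime $F$ and $G$.

\begin{lemma}\label{lemod2}
Let $a\in\F^{2n-1}$ and let $H_n(a)$ be singular. Then there are an integer $c$, $1\le c\le n$,
a polynomial $Q$ of degree $m=n-c$, and a polynomial $P$ coprime to $Q$, $\deg P<m$, such
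that $a$ differs from the coefficient sequence of $P/Q$ only in its last $c-1$ positions.
\end{lemma}
\begin{proof}
Let $m\ge0$ be the largest size of a nonsingular leading block. Define a monic $Q$ of degree
$m$ by $\ell_a(Qx^i)=0$ for $i<m$. Then $a$ agrees with a fraction $P/Q$ in the positions
$0,\dots,2m-1$, and $\gcd(P,Q)=1$. Suppose that the first disagreement is in a position
$2m+j$ with $j<c$. In the basis $1,\dots,x^{m-1},Q,\dots,Qx^j$ the form $H_{m+j+1}(a)$
is block diagonal. Its blocks are $H_m(a)$ and an antitriangular matrix with ones on the antidiagonal.
This contradicts the choice of $m$.
\end{proof}

For a function $f$ on a vector space over $\F$, write $\partial_ef(x)=f(x+e)-f(x)$. We call
$\partial_{e_1}\cdots\partial_{e_i}f$ an {\em $i$-fold difference}. By the Leibniz rule, an
$i$-fold difference of $fg$ is a sum of products of a $j$-fold difference of $f$ and a
shifted $(i-j)$-fold difference of $g$. An affine form $l$, viewed as the integer-valued function
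$(1-(-1)^l)/2$, has all its $i$-fold differences in $\{0,\pm2^{i-1}\}$.

\begin{lemma}\label{lecs}
Let $G_1,\dots,G_k$ be subspaces, not necessarily distinct, of a finite vector space $G$ over $\F$.

(i) For $g:G\to\mathbb C$ and complex conjugation $\mathcal C$,
$$|\E\,g|^{2^k}\le \E_{x\in G,\,e_i\in G_i}\prod_{\omega\in\{0,1\}^k}
\mathcal C^{|\omega|}g\Big(x+\sum_i\omega_ie_i\Big).$$
In particular the right-hand side is nonnegative.

(ii) If $f:G\to\F$ has degree at most 2 and the bilinear form $\partial_e\partial_{e'}f$ has rank
$r$, then $|\E(-1)^f|\le2^{-r/2}$.
\end{lemma}
\begin{proof}
We have $|\E\,g|^2\le\E_x|\E_{e\in G_1}g(x+e)|^2=\E_{x,e}\,g(x)\,\mathcal Cg(x+e)$.
Iteration and convexity give part (i). For part (ii) let $G_1=G$ and note that
$\E_x(-1)^{\partial_ef(x)}=0$ unless $e$ lies in the kernel of the form.
\end{proof}

\section{Elimination in terms of rational interpolation}\label{selim}

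In this section we compute in a field of characteristic 0 that contains all the nodes.

\begin{definition}\label{defprob}
An {\em interpolation problem of order $c$} consists of a finite set of nodes, a scalar
$\beta_\alpha$ for every node $\alpha$, and a {\em symbol} $\theta$. The symbol is given
at every node as a polynomial modulo $(z-\alpha)^2$, and at infinity as a series
$\sum_{j=0}^{2c-2}\theta_jz^{-j-1}$ modulo $z^{-2c}$.
A {\em solution} is a nonzero pair $(q,r)$ of rational functions, whose finite poles are
simple and lie at the nodes, such that

(a) at every node $\alpha$ the function $q\theta-r$ is regular and takes the value
$\beta_\alpha\Res_\alpha q$;

(b) at infinity $q=O(z^{c-1})$ and $q\theta-r=O(z^{-c-1})$.
\end{definition}

By (\ref{eqpade}), a problem with no nodes has a solution if and only if $H_c(\theta)$ is singular.
Our first lemma eliminates a pivot block of size $k$.

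\begin{lemma}\label{leblock}
Let $U$ be a monic polynomial with simple roots, $\deg P_U<\deg U$, and $n=\deg U+k+c$.
Let $f=P_U/U+f_0+O(z^{-2n})$, write $g=U^2f_0$, and suppose that $H_k(g)$ is nonsingular.
Then there are unique polynomials $A,B,C,D$ such that $A$ is monic of degree $k$, $\deg C<k$, and
$$E_A:=Ag-B=O(z^{-k-1}),\qquad E_C:=Cg-D=z^{-k}+O(z^{-k-1}).$$
They satisfy $BC-AD=AE_C-CE_A=1$. Suppose also that $D$ does not vanish at the roots of $U$ and that
$H_n(f)$ is singular. Then the following problem of order $c$ has a solution:
its nodes are the roots of $U$, and
$$\beta_\alpha=\frac{U'(\alpha)P_U(\alpha)}{D(\alpha)^2},\qquad
\theta=\frac BD\ \text{ at the nodes},\qquad \theta=\frac{E_A}{E_C}\ \text{ at infinity}.$$
\end{lemma}
\begin{proof}
The coefficients of $A$ and $C$ solve linear systems with the matrix $H_k(g)$.
(For $k=0$ we have $A=1$, $C=0$, and $D=-1$.)
The polynomial $BC-AD=AE_C-CE_A$ is $1+O(z^{-1})$ and so equals 1.

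Take $q_0$ and $p_0$ from (\ref{eqpade}) and put $\hat q=q_0/U$ and $\hat r=Up_0-q_0P_U$. Then
$\hat q=O(z^{k+c-1})$, $\varepsilon:=\hat qg-\hat r=O(z^{-k-c-1})$, and
$\hat r(\alpha)=-U'(\alpha)P_U(\alpha)\Res_\alpha\hat q$. Define
$q=C\hat r-D\hat q$ and $r=A\hat r-B\hat q$, so that $\hat q=qA-rC$ and $\hat r=qB-rD$.
At a node we have $q\theta-r=\hat r/D$ and $\Res_\alpha q=-D(\alpha)\Res_\alpha\hat q$, which gives (a).
At infinity we have $q=E_C\hat q-C\varepsilon$ and $q\theta-r=\varepsilon/E_C$, which gives (b).
\end{proof}

Next we eliminate a single node $\alpha$. Write
\begin{equation}\label{eqchi}
\hat y=\frac1{\beta_\alpha-\theta'(\alpha)},\qquad \delta=\theta-\theta(\alpha),\qquad
\chi=1+\frac{\hat y\,\delta}{z-\alpha},
\end{equation}
and define new data at the remaining nodes $\alpha'$ and at infinity by
\begin{equation}\label{eqstep}
\theta^{\rm new}=\theta(\alpha)+\delta/\chi,\qquad
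\beta^{\rm new}_{\alpha'}=\beta_{\alpha'}/\chi(\alpha')^2.
\end{equation}
The step is {\em defined} if $\beta_\alpha\ne\theta'(\alpha)$ and all $\chi(\alpha')\ne0$.

\begin{lemma}\label{lenode}
(i) If the step is defined, then the new problem has a solution if and only if the old one does.

(ii) The series left at infinity after the elimination of all nodes is the same for all
orders of elimination whose steps are defined.
\end{lemma}
\begin{proof}
Put $s=r-\theta(\alpha)q$, $q^{\rm new}=q+\hat ys/(z-\alpha)$, and
$r^{\rm new}=s+\theta(\alpha)q^{\rm new}$. This is a linear map with a matrix
$I+N/(z-\alpha)$ of determinant 1, and
\begin{equation}\label{eqrow}
q\theta-r=q\delta-s=\chi\cdot(q^{\rm new}\theta^{\rm new}-r^{\rm new}).
\end{equation}
Condition (a) at $\alpha$ says that $s$ is regular and $\Res_\alpha q=-\hat ys(\alpha)$, that is,
that $q^{\rm new}$ and $r^{\rm new}$ are regular at $\alpha$. At another node $\alpha'$, regularity of
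(\ref{eqrow}) implies that $\Res q^{\rm new}=\chi(\alpha')\Res q$, and so the old and the new
conditions (a) are equivalent. So are the conditions (b), because $\chi=1+O(z^{-1})$.
This proves part (i).

Let $\Gamma$ and $\Gamma_1$ be the products of the matrices of the steps for two orders.
At every node, both map the local pairs with simple poles that satisfy (a) onto the regular pairs.
At all other finite points they are regular and invertible.
Hence $\Gamma_1\Gamma^{-1}$ has no finite poles. It equals $I$ at infinity, and so $\Gamma_1=\Gamma$.
By (\ref{eqrow}), the final series $\theta^{\rm fin}$ is determined by the property that the row
$(\theta^{\rm fin},-1)$ is proportional to $(\theta,-1)\Gamma^{-1}$.
\end{proof}

\section{Reduction to a fixed denominator}\label{sred}

\subsection{Admissible maps}

\begin{definition}\label{defadm}
Let $M=1$ or $M=x^2+1$. A map $b\mapsto a(b)$ from $\F^{2n-1+\deg M}$ to $\Z^{2n-1}$ is
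{\em admissible} if for all $k$

(A1) $\bar a_k=\sum_jM_jb_{k+j}$;

(A2) all $i$-fold differences of $a_k$ are divisible by $2^{i-1}$;

(A3) $\partial_e\partial_{e'}a_k\equiv2\sum_jM_je_{k+j}e'_{k+j}\pmod4$.
\end{definition}

From now on $n$ exceeds a sufficiently large absolute constant, and
$$L=\big\lfloor\sqrt{\log_2n}\,/10\big\rfloor .$$

\begin{theorem}\label{thadm}
For an admissible map and a uniformly random vector $b$, the matrix $H_n(a(b))$ is singular with a
probability at most $2L(3/4)^L$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thmain} from Theorem \ref{thadm}]
Generate $t_k$ by first sampling an even and an odd candidate from its two conditional
distributions, and then selecting one of them by an unbiased bit $b_k$. Fix all the candidates.
Then $t_k$ is an even constant plus an odd multiple of $b_k$, and this map is
admissible for $M=1$. The same holds for $\kappa+t_k$ if $\kappa\in\mathbb Q\cap\Z$, after we
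complement the bits if $\kappa$ is odd.
If $\kappa\notin\mathbb Q$, then the determinant is $\det H_n(t)$ plus an integer multiple of $\kappa$,
and so it can vanish only if $\det H_n(t)=0$.

In the remaining case $\kappa\in\mathbb Q$ and $1/\kappa\in2\Z$. Apply Lemma \ref{leblock} with $U=z-1$, $P_U=\kappa$,
$f_0=\sum t_kz^{-k-1}$, $k=0$, and $c=n-1$. We obtain $\beta_1=\kappa$, $\theta(1)=t_0-t_1$,
$\theta'(1)=-t_0$, and $\theta_k=t_{k+2}-2t_{k+1}+t_k$. Eliminate the node 1. If the original matrix is
singular, then so is $H_{n-1}(a)$, where
$$\sum_ka_kz^{-k-1}=\theta+\delta\sum_{i\ge1}\Big(\frac{-\hat y\delta}{z-1}\Big)^i,\qquad
\hat y=\kappa^{-1}(1+\kappa^{-1}t_0)^{-1}.$$
Let us verify that this map is admissible for $M=x^2+1$. The scalar $\hat y$ is even and constant modulo 4,
and the coefficients of $\delta^2$ are linear in $b$ modulo 2. Hence, modulo 4, $a_k$ equals $t_{k+2}+t_k$ plus twice
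a linear form in $b$, which gives (A1) and (A3). The functions whose $i$-fold differences
are divisible by $2^i$ for all $i$ form a 2-adically closed ring. It contains $\kappa^{-1}t_k$ for all
$k$, and hence the coefficients of $\hat y\delta$. Multiplication by its elements preserves (A2),
and the coefficients of $\theta$ and $\delta$ satisfy (A2).

It remains to note that $2L(3/4)^L\le C\exp(-\gamma\sqrt{\log n})$ and to increase $C$ so as to cover small $n$.
\end{proof}

\subsection{Good denominators}

Fix an admissible map. Let $1\le c\le n$, let $Q\in\F[x]$ have degree $m=n-c$, and let
a {\em tail} $t\in\F^{2n-1}$ vanish outside its last $c-1$ positions. The set
$$\Omega=\Omega(c,Q,t)=\{b:\ \bar a(b)\in t+\LL(Q)\}$$
is a coset of $\LL(MQ)$ and has probability $2^{m-2n+1}$. We call $b\in\Omega$ {\em regular} if
the numerator of the fraction with the coefficients $\bar a(b)-t$ and the denominator $Q$ is coprime to $Q$.
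There are $2^{m+c-1}$ pairs $(Q,t)$ for a given $c$. Thus Lemma \ref{lemod2} implies that
\begin{equation}\label{eqsum}
\Prob\{\det H_n(a)=0\}\le\sum_{c=1}^n2^{-c}\,\E_{Q,t}\,\pi(c,Q,t),
\end{equation}
where $\pi(c,Q,t)$ is the fraction of the vectors $b\in\Omega$ that are regular and make $H_n(a(b))$ singular.

\begin{definition}\label{defgood}
Let $c\le L$. The polynomial $Q$ is {\em good} if $Q=UV$, where $U=Q_1\cdots Q_{2L-1}$ is coprime to $V$,
the factors $Q_u$ are irreducible of degrees $d_u$, and

(G1) $d_u\ge2d_{u+1}$ for all $u<2L-1$, $d_{2L-1}\ge d:=2^{20L^2}$, and $\deg U\le n^{1/4}$;

(G2) for every nonzero $p\in\F[x]$ of degree less than $\deg U+2c-1$, the bilinear form
$\sum_k(MUV^2p)_k\,e_ke'_k$ has rank at least $n/200$ on $\LL(V)$.
\end{definition}

\begin{lemma}\label{legood}
For $c\le L$, the fraction of the polynomials of degree $n-c$ that are not good is at most $10L2^{-L}$.
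\end{lemma}

We prove this lemma in the Appendix.

\section{The 2-adic expansion of the reduced matrix (deterministic estimates)}\label{sexp}

In this section and the next one we fix $c\le L$, a good polynomial $Q$ with its factorization, and a tail $t$.
Let $2m+J$ be the first position where $t$ is nonzero, and let $J=2c-1$ if $t=0$. Then $c\le J\le2c-1$.

\subsection{The initial data}

Choose $b^\circ\in\Omega$ with $\bar a(b^\circ)=t$. Every $b\in\Omega$ has a unique representation
$$b=b^\circ+e^{(0)}+\dots+e^{(2L-1)},\qquad e^{(0)}\in G_0:=\LL(MV),\quad e^{(u)}\in G_u:=\LL(Q_u).$$
Then $\bar a(b)-t$ is the coefficient sequence of $P_0/V+\sum_{u\ge1}P_u/Q_u$. Here $P_0$ is a linear function of $e^{(0)}$, and
$P_u$ is a bijective linear function of $e^{(u)}$ for $u\ge1$. The vector $b$ is regular if and only if
$\gcd(P_0,V)=1$ and $P_u\ne0$ for all $u\ge1$.

Lift $Q_u$, $P_u$, and $V$ to integer polynomials with coefficients 0 and 1, keeping their names, and form
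$U=\prod Q_u$, $Q=UV$, and $P_U=\sum_{u\ge1}P_uU/Q_u$ over the integers.
The roots of $U$ lie in the ring of integers $\mathcal O$ of an unramified extension of $\mathbb Q_2$ and are distinct modulo 2.
They are our nodes. Let $f_0$ be the difference of $\sum a_kz^{-k-1}$ and $P_U/U$, truncated after $2n-1$ terms,
and write $\ell=\ell_{a(b)}$.

Let $\mathcal R$ be the set of the functions $G_1\times\dots\times G_{2L-1}\to\mathcal O$ whose $i$-fold differences are
divisible by $2^{\lceil i/2\rceil}$ for all $i$. By the Leibniz rule it is a 2-adically closed ring. Its elements are constant
modulo 2, and so, by the geometric series, it contains the reciprocal of each of its unit-valued elements.

\begin{lemma}\label{leinit}
Fix $e^{(0)}$ such that $\gcd(P_0,V)=1$. Then for all $e^{(1)},\dots,e^{(2L-1)}$ the problem of Lemma \ref{leblock} with $k=\deg V$
is defined over $\mathcal O$ and has the following properties.

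(i) The values $\theta(\alpha)$, $\theta'(\alpha)$, and $\theta_j$ for $j<J$ are even. If $J<2c-1$, then $\theta_J$ is odd.

(ii) Modulo 4 we have $\theta(\alpha)\equiv\ell(Q^2/(x-\alpha))$, and $\theta_j\equiv\ell(Q^2x^j)$ for $j<J$.

(iii) $X(\alpha):=V(\alpha)^2D(\alpha)^2\equiv1\pmod2$. If $b$ is regular, then
\begin{equation}\label{eqy}
1/\beta_\alpha=y_\alpha X(\alpha),\qquad y_\alpha=\frac1{U'(\alpha)V(\alpha)^2P_U(\alpha)}.
\end{equation}
For a root $\alpha$ of $Q_u$, the value $y_\alpha$ is a constant unit divided by $P_u(\alpha)$.

(iv) The functions $\theta(\alpha)$, $\theta'(\alpha)$, $\theta_j$, and $X(\alpha)$ belong to $\mathcal R$.
\end{lemma}
\begin{proof}
We have $\bar f_0=P_0/V+O(z^{-2m-J-1})$, and hence
$$V\bar g-U^2P_0=O(z^{-k-J-1})$$
over $\F$, with this exact order if $t\ne0$. Thus $H_k(\bar g)=H_k(U^2P_0/V)$ is nonsingular. Consequently $A,B,C,D\in\Z[z]$, and
$A\equiv V$ and $B\equiv U^2P_0$ modulo 2. Now $BC-AD=1$ gives $V(\alpha)D(\alpha)\equiv1\pmod2$.
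Parts (i) and (iii) follow.

On the multiples of $U$ of degree at most $2n-2$, the functional $\ell$ agrees with that of $f_0$.
Since $B$ is the polynomial part of $U^2Af_0$, we have $B(\alpha)=\ell(U^2A/(x-\alpha))$.
Since $\ell(U^2Ax^i)=0$ for $i<k$, it follows that
$$A(\alpha)B(\alpha)=\ell(U^2A^2/(x-\alpha)).$$
Divide this even number by $A(\alpha)D(\alpha)\equiv1\pmod2$ and use $A^2\equiv V^2\pmod4$ to obtain
the first claim of part (ii). At infinity $\theta=AE_A/(1+CE_A)$, and the coefficient of $z^{-j-1}$ in $AE_A$ is
$\ell(U^2A^2x^j)$. Both $AE_A$ and $CE_A$ are even modulo $z^{-J-1}$, and the second claim follows.

The coefficients of $P_U/U$ are integer linear combinations of the bits of the polynomials $P_u$.
Together with (A2), this shows that the $i$-fold differences of the coefficients of $f_0$ are divisible by $2^{i-1}$.
These coefficients are also constant modulo 2, and so they lie in $\mathcal R$.
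The functions in part (iv) are obtained from them by ring operations and inversion of units.
\end{proof}

Let $b$ be regular and eliminate all nodes by (\ref{eqstep}): first the roots of $Q_1$, then those of $Q_2$, and so on.
In any order of elimination the symbol stays even at the nodes and the scalars $\beta_\alpha$ stay units, so that all steps
are defined. An automorphism of $\mathcal O$ over $\Z$ only changes the order of elimination.
By Lemma \ref{lenode}, the final series $\sum s_jz^{-j-1}$ therefore has its coefficients in $\Z$, and
\begin{equation}\label{eqS}
\text{if $H_n(a(b))$ is singular, then so is}\quad S=(s_{i+j})_{i,j=0}^{c-1}.
\end{equation}

\subsection{Divisibility of the coefficients}

We now regard the $y_\alpha$ as indeterminates and keep the relation $1/\beta_\alpha=y_\alpha X(\alpha)$ throughout the elimination.
Then the step (\ref{eqchi}), (\ref{eqstep}) becomes
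\begin{equation}\label{eqformal}
\begin{aligned}
\hat y&=\frac{y_\alpha X(\alpha)}{1-y_\alpha X(\alpha)\theta'(\alpha)},\qquad
X^{\rm new}=X\cdot\Big(1+\frac{2\hat y\delta}{z-\alpha}+\frac{\hat y^2\delta^2}{(z-\alpha)^2}\Big),\\
\theta^{\rm new}&=\theta+\sum_{i\ge2}\frac{(-\hat y)^{i-1}\delta^i}{(z-\alpha)^{i-1}},
\end{aligned}
\end{equation}
where $X$ is only needed at the remaining nodes. All the data become power series in the variables $y_\alpha$.
Their coefficients tend to 0 in $\mathcal O$, because the symbol is even at the nodes and $1/z$ is nilpotent at infinity.
Hence we can substitute the values (\ref{eqy}). Every coefficient is a polynomial over $\mathcal O$ in the initial data, and so
\begin{equation}\label{eqR}
\text{all coefficients of the power series $s_j$ belong to $\mathcal R$.}
\end{equation}

The {\em support} of a monomial in the variables $y_\alpha$ is the set of all $u$ such that the monomial involves a root of $Q_u$.
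If a term has a support of size $r$ and its coefficient has 2-adic valuation $v$, then its {\em weight} is $2v-3r$.
Let $\W_w$ denote the set of the series whose terms all have weights at least $w$. We use this notation also for the coefficient rings
$\mathcal O[z]/(z-\alpha)^2$ and $\mathcal O[z^{-1}]/(z^{-i})$. Clearly $\W_w\W_{w'}\subseteq\W_{w+w'}$ and $2\in\W_2$. Furthermore
$y_\alpha^i\in\W_{-3}$ for {\em every} $i\ge1$.

A {\em transversal} is a set $\mathcal B$ of nodes containing at most one root of each $Q_u$, and $y_{\mathcal B}=\prod_{\alpha\in\mathcal B}y_\alpha$.
We say that a series $F\in\W_w$ has the {\em leading part} $\sum\bar F_{\mathcal B}y_{\mathcal B}$ in $\W_w$ if
$$F\equiv\sum_{\mathcal B}2^{(3|\mathcal B|+w)/2}F_{\mathcal B}\,y_{\mathcal B}\pmod{\W_{w+1}},$$
where the sum is over the transversals for which the exponent is a nonnegative integer.
The leading part of a product is the product of the leading parts, under the rule that $y_\alpha y_{\alpha'}=0$ whenever
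$\alpha$ and $\alpha'$ are roots of the same $Q_u$. For a leading part $\tau$ with no constant term, let $\tau^{[2]}$ be the sum of the
products of its terms over all unordered pairs of distinct terms, under the same rule.

\begin{lemma}\label{lesq}
If $F\in\W_1$, then $F^2\in\W_4$ and $F^i\in\W_5$ for $i\ge3$. If $F$ has the leading part $\tau$ in $\W_1$ and the constant term
$2\varphi$, then $F^2$ has the leading part $\bar\varphi^2+\tau^{[2]}$ in $\W_4$.
\end{lemma}
\begin{proof}
Squaring a term of valuation $v$ preserves its support and adds $2v$ to its weight. A nonconstant term of $F$ has $v\ge2$,
and so its square has weight at least 5. The constant term gives $4\varphi^2$. A doubled product of two distinct terms has weight at least 4,
with equality only if both terms have weight 1 and their supports are disjoint. Finally $F^i=F^2F^{i-2}$.
\end{proof}

Let $\varphi$ be one half of the initial symbol, reduced modulo 2. We consider its values at the nodes and its series at infinity
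modulo $z^{-J-1}$. Write $\sigma=\varphi^2$. In formulas for leading parts the nodes are also reduced modulo 2.

\begin{theorem}\label{thweight}
Throughout the elimination $X(\alpha)$ and all $\theta_j$ lie in $\W_0$, while $\theta(\alpha)$, $\theta'(\alpha)$, and $\theta_j$ for $j<J$
lie in $\W_1$. Moreover $X$ has a leading part $\psi$ in $\W_0$, and $\theta$, taken modulo $z^{-J-1}$ at infinity, has a leading part $\tau$ in $\W_1$.
Initially $\psi=1$ and $\tau=0$, and the elimination of a node $\alpha$ acts as follows:
\begin{align}
\tau^{\rm new}(z)&=\tau(z)+\frac{y_\alpha\psi(\alpha)}{z+\alpha}
\Big(\sigma(z)+\sigma(\alpha)+\big(\tau(z)+\tau(\alpha)\big)^{[2]}\Big),\label{eqtau}\\
\psi^{\rm new}(z)&=\psi(z)+\frac{y_\alpha\psi(\alpha)}{z+\alpha}\,\psi(z)\big(\tau(z)+\tau(\alpha)\big).\label{eqpsi}
\end{align}
\end{theorem}
\begin{proof}
Lemma \ref{leinit} gives the initial claims. Consider a step (\ref{eqformal}). By expanding the denominator of $\hat y$ we obtain
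$\hat y^i\in\W_{-3}$ for all $i\ge1$ and $\hat y\equiv y_\alpha X(\alpha)$ modulo $\W_{-2}$. At a remaining node, and at infinity modulo $z^{-J-1}$,
we have $\delta\in\W_1$, and $1/(z-\alpha)$ has integral coefficients. Hence Lemma \ref{lesq} gives
$$\theta^{\rm new}\equiv\theta-\frac{y_\alpha X(\alpha)\delta^2}{z-\alpha}\pmod{\W_2},\qquad
X^{\rm new}\equiv X+\frac{2y_\alpha X(\alpha)X\delta}{z-\alpha}\pmod{\W_1}.$$
The two displayed increments lie in $\W_1$ and $\W_0$, respectively. The constant term of $\theta$ is always the initial symbol.
Taking leading parts, we obtain (\ref{eqtau}) and (\ref{eqpsi}).

It remains to treat $\theta_j$ for $j\ge J$. Modulo $z^{-2c}$ write $\delta=\delta_1+z^{-J-1}\delta_0$ with $\delta_1\in\W_1$ and
$\delta_0\in\W_0$. Since $J\ge c$, we have $\delta^i=\delta_1^i+iz^{-J-1}\delta_1^{i-1}\delta_0$. This lies in $\W_3$ for $i=2$ and in
$\W_4$ for $i\ge3$. Therefore $\hat y^{i-1}\delta^i\in\W_0$.
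\end{proof}

All nonconstant terms of a series in $\W_0$ are even. Thus Lemma \ref{leinit}(i) extends to the final series:
\begin{equation}\label{eqSbar}
\text{$s_j$ is even for $j<J$, and $s_J$ is odd if $J<2c-1$.}
\end{equation}

\subsection{The leading part is nondegenerate}

Let $K=2h-1$, where $1\le h\le L$, and let $\lambda\in\F[x]$ be a nonzero polynomial of degree less than $J$.
Take the final series $\tau=\sum\tau_jz^{-j-1}$ and denote by
\begin{equation}\label{eqT}
T=\sum_{\alpha_1,\dots,\alpha_K}y_{\alpha_1}\cdots y_{\alpha_K}\,T_{\alpha_1,\dots,\alpha_K}
\end{equation}
the part of $\sum_j\lambda_j\tau_j$ with the support $\{1,\dots,K\}$. Here and below $\alpha_u$ ranges over the roots of $Q_u$.
We obtain $T_{\alpha_1,\dots,\alpha_K}$ by applying (\ref{eqtau}) and (\ref{eqpsi}) to the nodes $\alpha_1,\dots,\alpha_K$ alone.
By induction, the coefficients of $y_{\mathcal B}$ in $\tau$ and $\psi$ are homogeneous in $\sigma$, of degrees $(|\mathcal B|+1)/2$ and
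$|\mathcal B|/2$. Hence $T_{\alpha_1,\dots,\alpha_K}$ is a homogeneous polynomial of degree $h$ in
$\sigma(\alpha_1),\dots,\sigma(\alpha_K)$ and the coefficients of $\sigma(z)$ at infinity. Let $\rho(\alpha_1,\dots,\alpha_K)$ be the coefficient of the
monomial $\sigma(\alpha_1)\sigma(\alpha_3)\cdots\sigma(\alpha_K)$ in it.

\begin{theorem}\label{thnondeg}
For $u=2,\dots,K$ let $w_u\in\F[x]$ be a polynomial not divisible by $Q_u$. Then the sum
$$R(\alpha_1)=\sum_{\alpha_2,\dots,\alpha_K}\rho(\alpha_1,\dots,\alpha_K)\prod_{u=2}^Kw_u(\alpha_u)$$
is nonzero at every root $\alpha_1$ of $Q_1$, and $R$ is a rational function over $\F$.
\end{theorem}
\begin{proof}
Expand (\ref{eqtau}) and (\ref{eqpsi}) completely. Each node $\alpha_u$ contributes to every term containing $y_{\alpha_u}$ exactly one factor
$1/(z+\alpha_u)$. Afterwards this $z$ is either replaced by a later node $\alpha_{p(u)}$ or kept to the end, and in the latter case we write $p(u)=\infty$. Thus
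\begin{equation}\label{eqforest}
\rho=\sum_p\varepsilon_p\,\lambda_p\prod_{p(u)\ne\infty}\frac1{\alpha_u+\alpha_{p(u)}}.
\end{equation}
The sum is over the maps with $p(u)>u$, which we view as forests, and $\varepsilon_p\in\F$. The factor $\lambda_p$ is obtained by applying the functional
$\sum f_jz^{-j-1}\mapsto\sum\lambda_jf_j$ to $\prod_{p(u)=\infty}(z+\alpha_u)^{-1}$. It is a polynomial of degree less than $2c$ in the nodes with $p(u)=\infty$.

Consider the path $p(u)=u+1$ for $u<K$, $p(K)=\infty$. For it $\lambda_p=\lambda(\alpha_K)$, and we claim that $\varepsilon_p=1$.
A new term at step $u$ is a product of factors taken from $\psi$ and $\tau$, and their forests are not joined to each other except through $u$.
In order to create the path on $\{1,\dots,u\}$, a single factor, evaluated at $\alpha_u$, must therefore carry the path on $\{1,\dots,u-1\}$.
In (\ref{eqtau}) the term $(\cdot)^{[2]}$ has two nonconstant factors, and so this single factor is $\psi(\alpha_u)$, multiplied by $\sigma(z)+\sigma(\alpha_u)$.
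In (\ref{eqpsi}) it is $\tau(\alpha_u)$. Hence the two recurrences alternate, and the path has the numerator
$$\prod_{u\text{ odd}}\big(\sigma(\alpha_u)+\sigma(\alpha_{u+1})\big),\qquad\alpha_{K+1}:=z.$$
This proves the claim.

Define $R_u(x)$ as follows. In (\ref{eqforest}) keep the forests with $p(i)=i+1$ for all $i<u$, delete their factors with $i<u$, and put $\alpha_u=x$.
Then multiply by $\prod_{i>u}w_i(\alpha_i)$ and sum over $\alpha_{u+1},\dots,\alpha_K$. The result is invariant under the Frobenius map, and so
$R_u\in\F(x)$. We have $R_1=R$ and $R_K=\lambda$.

The function $R_u$ is a polynomial of degree less than $2c$ plus simple fractions with their poles at the roots of $Q_{u+1},\dots,Q_K$.
Thus $R_u\prod_{u<i\le K}Q_i$ is a polynomial over $\F$ of degree less than $2c+\sum_{u<i\le K}d_i$, and this is at most $d_u$ by (G1).
Consequently, if $R_u\ne0$, then $R_u(\alpha_u)\ne0$. The residue of $R_{u-1}$ at $\alpha_u$ equals $w_u(\alpha_u)R_u(\alpha_u)$, and so
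$R_u\ne0$ implies $R_{u-1}\ne0$. Since $R_K\ne0$, the theorem follows.
\end{proof}

\section{Every third digit is almost unbiased}\label{sbias}

\begin{theorem}\label{thbias}
Let $1\le h\le L$. Let $\lambda\in\Z[x]$ have degree at most $2c-2$, and let $\bar\lambda$ be nonzero of degree less than $J$. Define
$$g(b)=\exp\Big(2\pi\sqrt{-1}\,\sum_j\lambda_js_j/2^{3h}\Big)$$
for regular $b$, where the sum is reduced modulo $2^{3h}$, and let $g(b)=0$ otherwise. Then
$|\E_{b\in\Omega}\,g(b)|\le2^{-2^{L^2}}$.
\end{theorem}
\begin{proof}
Put $K=2h-1$ and $\mu=\deg U$.

{\em Step 1: the carries.} For $b\in\Omega$ and an integer polynomial $p$ of degree less than $\mu+J$, the number $\ell(UV^2p)$ is even. Hence
$$\Phi_b(p)=\ell(UV^2p)/2\bmod2$$
defines a linear functional $\Phi_b$ on the polynomials over $\F$ of degree less than $\mu+J$. By (A2) and (A3), $\Phi_b(p)$ has degree at most 2 in $b$,
and its bilinear form is the one in (G2). By Lemma \ref{leinit}(ii), after we extend the scalars,
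$$\varphi(\alpha)=\Phi_b(U/(x-\alpha)),\qquad\varphi_j=\Phi_b(Ux^j)\quad(j<J).$$
The polynomials on the right form a basis. Thus these formulas identify the space of the functionals with
$\bigoplus_u\F[x]/(Q_u)\oplus\F^J$. We use them to define $\varphi$ for all $b\in\Omega$.
Substitute this $\varphi$ and the values (\ref{eqy}) into the sum (\ref{eqT}) formed for $\bar\lambda$, with $y_\alpha=0$ where $P_u=0$.
This defines a function $T(b)$ on all of $\Omega$. It is invariant under the Frobenius map and so takes its values in $\F$.

{\em Step 2: differencing isolates $T$.} A {\em cube} consists of a base point in $G=G_1\oplus\dots\oplus G_K$ and of $6h$ directions in each of
$G_1,\dots,G_K$. There are $k=6hK\le12L^2$ directions in all. Call a cube {\em proper} if, for every $u\le K$, the component $e^{(u)}$ of its base point
and its $6h$ directions in $G_u$ are linearly independent. A random cube is improper with a probability at most $\zeta=K2^{6h+1-d}$.

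Fix the {\em outer components} $e^{(0)}$ and $e^{(u)}$, $u>K$, and suppose that they satisfy the conditions of regularity. Then all vertices of a proper cube are regular.
Apply the $k$-fold difference along such a cube to the power series $\sum\lambda_js_j$, modulo $2^{3h}$.

If the support of a term misses some $u\le K$, then its monomial is constant along $G_u$. By (\ref{eqR}), the $6h$ differences along $G_u$ make this term
divisible by $2^{3h}$. Next consider the terms whose supports contain $\{1,\dots,K\}$. Since $\lambda_j$ is even for $j\ge J$, Theorem \ref{thweight} shows that the series
lies in $\W_1$ and has the leading part $\sum_{j<J}\bar\lambda_j\tau_j$. A term of weight at least 2 with a support of size $K$ has valuation at least $3h$, and so does a term
of weight at least 1 with a larger support. What remains is $2^{3h-1}T$.

Thus for a proper cube the product in Lemma \ref{lecs}(i) equals $(-1)^\Sigma$, where $\Sigma$ is the sum of $T$ over the vertices. Therefore
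$$|\E_G\,g|^{2^k}\le\E_{\rm cubes}(-1)^\Sigma+2\zeta.$$
This also holds for all other outer components. Indeed then $g=0$, whereas the average on the right is nonnegative by Lemma \ref{lecs}(i) applied to $(-1)^T$.
By convexity,
\begin{equation}\label{eqcube}
|\E_\Omega\,g|^{2^k}\le\E(-1)^\Sigma+2\zeta,
\end{equation}
where the cube and all outer components are uniform and independent. From now on we fix a proper cube and $e^{(u)}$ for $u>K$, and we average over $e^{(0)}\in G_0$.

{\em Step 3: the carries can be made uniform.} Since $\Phi_b$ has degree at most 2 in $b$, its value at a vertex is the sum of $\xi=\Phi_{b^\circ+e^{(0)}}$,
of a term independent of $e^{(0)}$, and of a term bilinear in $e^{(0)}$ and $\sum_{u\ge1}e^{(u)}$. At all vertices simultaneously, the last term is determined by
a vector $\Lambda$ of $\mu(\mu+J)$ linear forms in $e^{(0)}$. So $(-1)^\Sigma$ is a function of $(\xi,\Lambda)\in\F^N$, where $N=(\mu+1)(\mu+J)=O(\sqrt n)$.

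Expand this function in characters. The absolute values of its coefficients sum to at most $2^{N/2}$. By (G2) and Lemma \ref{lecs}(ii), every character that depends on $\xi$
has an average of modulus at most $2^{-n/400}$ over $e^{(0)}$. Hence we change $\E(-1)^\Sigma$ by at most $2^{N/2-n/400}\le2^{-d}$ if we replace $\xi$ by a uniform functional
independent of $\Lambda$. We do so and fix $\Lambda$.

{\em Step 4: isolation of one monomial.} The quantities $\sigma$ at the vertices are affine functions of $\xi$ over $\F$, all with the same linear part.
Apply Lemma \ref{lecs}(i) in the variable $\xi$ to the $h$ subspaces $\F[x]/(Q_u)$, $u=1,3,\dots,K$, and denote the directions by $\eta_u$.
Recall that $T_{\alpha_1,\dots,\alpha_K}$ has degree $h$ in $\sigma$. Therefore only the monomial $\sigma(\alpha_1)\sigma(\alpha_3)\cdots\sigma(\alpha_K)$ survives
the $h$-fold difference, and this difference of $\Sigma$ equals
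\begin{equation}\label{eqform}
\sum_{\alpha_1,\dots,\alpha_K}\rho(\alpha_1,\dots,\alpha_K)\prod_{u=1}^KY_u(\alpha_u)\prod_{u\text{ odd}}\eta_u(\alpha_u)^2.
\end{equation}
Here $Y_u(\alpha)$ is the sum of $\bar y_\alpha$ over the $2^{6h}$ values taken by $e^{(u)}$ on the cube. It is the value at $\alpha$ of an element $Y_u$ of the field $\F[x]/(Q_u)$.

Up to a nonzero constant, $Y_u=\sum_{v\in W}1/(P+v)$, where $W$ is an $\F$-subspace of this field and $P\notin W$ because the cube is proper. This sum equals
$F'(P)/F(P)$ for $F(x)=\prod_{v\in W}(x+v)$. The polynomial $F$ is additive and has simple roots, and so $F'$ is a nonzero constant. Hence $Y_u\ne0$.

If $\eta_3,\dots,\eta_K$ are nonzero, then by Theorem \ref{thnondeg} the sum (\ref{eqform}) is the trace of a nonzero constant times $\eta_1^2$. It is then unbiased as $\eta_1$ varies.
Consequently $|\E_\xi(-1)^\Sigma|^{2^h}\le h2^{-d}$.

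We substitute the bounds of Steps 3 and 4 into (\ref{eqcube}) and obtain
$$|\E_\Omega\,g|^{2^k}\le(h2^{-d})^{2^{-h}}+2^{-d}+3\zeta\le2^{-d/2^{L+1}}.$$
The theorem follows because $d=2^{20L^2}$ and $k\le12L^2$.
\end{proof}

\section{The probability of singularity}\label{sproof}

We call a vector in $\Z^c$ {\em primitive} if it is nonzero modulo 2.

\begin{lemma}\label{lesmith}
Let $S\in\Z^{c\times c}$ be symmetric and singular. Then for all but at most $c-1$ integers $v\ge1$, the congruence $Sw\equiv0\pmod{2^v}$ implies that
$w^TSw\equiv0\pmod{2^{v+1}}$.
\end{lemma}
\begin{proof}
Write the Smith form $S=E\diag(\delta_1,\dots,\delta_c)E'$. At most $c-1$ of the entries $\delta_i$ are nonzero. Suppose that none of them has valuation $v$, and let
$Sw\equiv0\pmod{2^v}$. Then the $i$th coordinate of $E'w$ is even unless $2^{v+1}$ divides $\delta_i$. Hence $w=w'+2w''$, where $Sw'\equiv0\pmod{2^{v+1}}$, and
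$w^TSw=(Sw')^Tw+2(w'')^TSw\equiv0\pmod{2^{v+1}}$.
\end{proof}

\begin{theorem}\label{thclass}
If $c\le L$ and $Q$ is good, then $\pi(c,Q,t)\le2^c(3/4)^L$ for every tail $t$.
\end{theorem}
\begin{proof}
For $h=1,\dots,L$ put $v=3h-1$. For every residue class of $S$ modulo $2^v$ in which the congruence $Sw\equiv0\pmod{2^v}$ has a primitive solution, fix one such solution $w$. Define
$\xi_h\in\{0,1\}$ by $w^TSw\equiv2^v\xi_h\pmod{2^{v+1}}$.

Regard $w$ as a polynomial. Then $w^TSw=\sum\lambda_js_j$ for $\lambda=w^2$, and $\bar\lambda\ne0$. We claim that $\deg\bar\lambda<J$. This is clear if $J=2c-1$.
Otherwise let $i=\deg\bar w$. If $J-i\le c-1$, then by (\ref{eqSbar}) the coordinate of $Sw$ with the index $J-i$ is odd, which is impossible.
Hence $2i\le2J-2c<J$.

The product of $(-1)^{\xi_h}$ and the indicator of the residue class is an average of the functions $g$ of Theorem \ref{thbias}, taken for the polynomials $\lambda+2\lambda'$ and multiplied
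by constants of modulus 1. Its average over $\Omega$ is therefore at most $2^{-2^{L^2}}$ in modulus. The number of the classes is at most $2^{v(2c-1)}\le2^{6L^2}$.

Let $Z_0$ be the indicator of regularity. Let $Z_h=2^{-\xi_h}Z_{h-1}$ if $\xi_h$ is defined, and $Z_h=0$ otherwise. For regular $b$, the value $Z_{h-1}\in[0,1]$ only depends on
$S$ modulo $2^{3h-1}$. Since $2^{-\xi_h}=\frac34+\frac14(-1)^{\xi_h}$, we obtain
$$\E Z_h\le\tfrac34\,\E Z_{h-1}+2^{6L^2-2^{L^2}},$$
and so $\E Z_L\le2(3/4)^L$. If $b$ is regular and $H_n(a(b))$ is singular, then $S$ is singular by (\ref{eqS}). In this case all $\xi_h$ are defined, and
$\sum_h\xi_h\le c-1$ by Lemma \ref{lesmith}. Thus $Z_L\ge2^{1-c}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thadm}]
Combine bound (\ref{eqsum}), Lemma \ref{legood}, and Theorem \ref{thclass}. The terms with $c>L$ contribute at most $2^{-L}$, the polynomials that are not good at most $10L2^{-L}$, and
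the good ones at most $L(3/4)^L$. For large $n$ the sum is at most $2L(3/4)^L$.
\end{proof}

\section{Conclusions}\label{sconcl}

The estimate of \cite{PQY} supports random Toeplitz matrices whose entries are drawn from a set that grows with the dimension. We have proved that, for the nonsingularity of any single large
square block, one random bit per diagonal is enough. Several related questions remain open.

Our bound decreases faster than every power of $1/\log n$, but it is far from the lower bound $2^{-n}$, which for random signs comes from the equality of the first two rows.
It is also not summable in $n$. Thus it covers block Gaussian elimination with large pivot blocks, but it does not show that all leading blocks beyond a fixed size are likely to be nonsingular simultaneously.

The proof uses the exact uniformity of the entries modulo 2. It does not cover biased bits or symmetric Toeplitz matrices, and we have not treated
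the leading blocks of the product of a random Toeplitz multiplier and an arbitrary input matrix.
Finally, a 2-adic argument gives no useful estimate of the smallest singular value. A polynomial bound on the condition number of square Toeplitz sign matrices is the natural next goal
for numerical applications.

\appendix

\section{Most denominators are good}\label{sgood}

\begin{lemma}\label{lerank}
Let $\mu\ge100$ and let $W\in\F[x]$ be a nonzero polynomial of degree $s\le\mu/20$. Choose $F\in\F[x]$ uniformly among the polynomials of degree $\mu$ with $F(0)=1$.
Let $r$ be the rank of the form $B(e,e')=\sum_k(WF^2)_ke_ke'_k$ on $\LL(F)$. Then
$\Prob\{r<\mu/100\}\le4\cdot2^{-\mu/100}$.
\end{lemma}
\begin{proof}
Put $j=\lfloor\mu/20\rfloor$ and $I=[\mu-j,\mu+s+j]$. A sequence in $\LL(F)$ is determined by any $\mu$ consecutive terms, and they can be arbitrary.
Choose $e$ uniformly among the sequences that vanish on $[0,\mu-j)$, and $e'$ among those that vanish on $(\mu+s+j,2\mu+s]$.
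They are parametrized by the vector $p$ of the first $j$ terms of $e$ in $I$ and the vector $p'$ of the last $j$ terms of $e'$ in $I$.
Restriction to subspaces cannot increase the rank, and so $2^{-r}\le\E_{p,p'}(-1)^{B(e,e')}$. We average this over $F$.

Let $p\ne0$ and let $k_0$ be the first nonzero position of $e$. For $k\in I$, $k\ge\mu$, the recurrence expresses $e_k$ as $F_{\mu-k+k_0}$ plus a function of $p$ and of the higher coefficients of $F$.
Hence these terms of $e$ are uniform and independent. The same argument, run backwards, applies to $e'$ and the low coefficients of $F$.
Thus the restrictions of $e$ and $e'$ to $I$ only depend on $p$, $p'$, and the coefficients $F_i$ with $\min\{i,\mu-i\}\le2j+s\le0.15\mu$. Their joint distribution is within
$2^{1-j}$ of the uniform one in total variation.

We have $B(e,e')=\sum_iF_i\gamma_i$, where $\gamma_i=\sum_lW_le_{2i+l}e'_{2i+l}$. The products $e_ke'_k$ vanish outside $I$, and so $\gamma_i=0$ unless
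$0.45\mu\le i\le0.55\mu$. Averaging over these middle coefficients $F_i$, we obtain the probability that all $\gamma_i$ vanish.
There are at least $j$ indices $i$ with $2i+s\in I$. For each of them $\gamma_i$ equals $e_{2i+s}e'_{2i+s}$ plus a function of earlier positions.
Under the uniform distribution all these sums therefore vanish with a probability at most $(3/4)^j$. Hence
$\E\,2^{-r}\le2^{1-j}+(3/4)^j\le4\cdot2^{-\mu/50}$, and we apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{legood}]
Let $Q$ be a uniformly random polynomial of degree $m=n-c$. For $u=1,\dots,2L-1$ put $x_u=d\cdot2^{(L+1)(2L-1-u)}$. Any degrees $d_u\in(x_u,2^Lx_u]$ satisfy (G1), because
$\sum d_u\le2^{23L^2}\le n^{1/4}$.

{\em Existence of the factors.} Fix $u$ and assign the number $p_F=2^{-\deg F}$ to every irreducible polynomial $F$ with its degree in $(x_u,2^Lx_u]$.
The number of the irreducible polynomials of degree $i$ lies between $(2^i-2^{i/2+1})/i$ and $2^i/i$. Hence $L\ln2-1\le\sum p_F\le L$.
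Any $6L$ of the events $F\mid Q$ are independent, since $6Ln^{1/4}\le m$. Let $E_i$ be the $i$th elementary symmetric function of the numbers $p_F$.
By the Bonferroni inequalities, the probability that none of these events occurs is at most
$$\sum_{i=0}^{6L}(-1)^iE_i\le\prod_F(1-p_F)+E_{6L+1}\le3\cdot2^{-L}+\frac{L^{6L+1}}{(6L+1)!}\le4\cdot2^{-L}.$$
Thus $Q$ has a factor in each of the $2L-1$ ranges, except with a probability at most $8L2^{-L}$.

{\em Coprimality.} The probability that $Q$ is divisible by the square of an irreducible polynomial of degree exceeding $d$ is at most $\sum_{i>d}2^{-i}=2^{-d}$.

{\em Property (G2).} Fix irreducible polynomials $Q_u$ with their degrees in the above ranges. Their product $U$ divides $Q$ with probability $2^{-\deg U}$, and then $V=Q/U$ is uniform.
Write $V=x^kF$ with $F(0)=1$. We have $k\le n/200$, except with a probability at most $2^{-n/200}$. Given such $k$ and a polynomial $p$ as in (G2),
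Lemma \ref{lerank} applies with $W=MUpx^{2k}$ and $\mu=\deg F\ge0.9n$, and $\LL(F)\subseteq\LL(V)$. There are at most $2^{\deg U+2c}$ polynomials $p$.
So (G2) fails for this $U$ with a conditional probability at most $2^{-n/300}$. The sum of $2^{-\deg U}$ over all choices of the factors is at most $L^{2L}$.

Altogether $Q$ fails to be good with a probability at most $8L2^{-L}+2^{-d}+L^{2L}2^{-n/300}\le10L2^{-L}$.
\end{proof}

\end{document}
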